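# Can a Schedule Replace Spherical Motion Dynamics? A Superpolynomial Separation on a Constructed Normalized Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a scale-invariant loss, SGD with weight decay (WD) is SGD on the unit sphere with a step size set by the weight norm. A common view is that the norm can be frozen and replaced by a schedule for the effective learning rate or the angular update. We show that this fails in general. For any small $\kappa>0$ we construct a smooth loss in dimension $p$ with Gaussian gradient noise. On it, SGD with WD and constant hyperparameters in suitable ranges goes from a random direction to nearly minimal loss in $p^{1+\kappa}$ steps. Fixed-norm SGD stays at nearly maximal loss for $\exp(p^c)$ steps under every schedule of either kind, even one tuned to the loss. The same holds for every step-size rule that reacts to gradient norms with gain below a preassigned bound and memory at most $p^{1-\kappa}$. The weight norm has memory of order $p$, so this exponent is sharp. The cause is that the norm can stabilize equilibria at which all these rules expand volume. For schedules of small learning rates, such equilibria already occur for one cubic neuron with Gaussian inputs.

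## INTRODUCTION

Let $\ell(X;\xi)$ be invariant under positive scaling of $X\in\mathbb R^p$. SGD with WD is the iteration $X_{t+1}=(1-\eta\lambda)X_t-\eta\nabla\ell(X_t;\xi_t)$, with i.i.d. samples $\xi_t$. Put
$$\theta_t=X_t/\|X_t\|,\qquad g_t=\nabla\ell(\theta_t;\xi_t),\qquad \gamma_t=\frac{\eta}{(1-\eta\lambda)\|X_t\|^2}.$$
Since $g_t\perp\theta_t$, the iteration is exactly
$$\theta_{t+1}=\frac{\theta_t-\gamma_tg_t}{N_t},\qquad N_t^2=1+\gamma_t^2\|g_t\|^2,\tag{1}$$
$$\gamma_{t+1}=\frac{e^{\alpha/p}\gamma_t}{N_t^2},\qquad \alpha:=-2p\log(1-\eta\lambda).\tag{2}$$
This is *spherical motion dynamics*. Here $\gamma_t$ is the effective learning rate, and the angular update $\Delta_t$ satisfies $\tan\Delta_t=\gamma_t\|g_t\|$.

Anonymous (n.d.) studies these dynamics on the noisy Rayleigh quotient (NRQ). In the diffusion model with isotropic noise used there, the norm is a deterministic function of time. Every effect of WD, including the "escaping" behavior, is therefore the effect of a schedule. We ask whether the norm can achieve more when it reacts to the trajectory.

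**Definition 1.** A *rule with gain $\Lambda\ge 0$ and memory $w\in\mathbb N$* runs (1) with $\gamma_t=h_t(\|g_0\|,\dots,\|g_t\|)$. The $h_t$ are positive measurable functions satisfying
$$|\log h_t(r)-\log h_t(r')|\le\Lambda\max_{i\le t}e^{-(t-i)/w}|\log r_i-\log r_i'|\tag{3}$$
for $r,r'\in[\sqrt p/3,2\sqrt p]^{t+1}$.

The size of $h_t$ and its dependence on $t$ are unrestricted. It may depend on the loss, on $\theta_0$, and on randomness independent of the samples. Some examples follow.

| Method, with arbitrary time-dependent coefficient | Gain | Memory |
|---|---|---|
| Learning rate schedule, including one recorded from another run | $0$ | $1$ |
| Prescribed angular update, or gradient clipping | $1$ | $1$ |
| Division by the root mean square of past gradient norms, with weights $\beta^{t-i}$ | $72$ | $\lceil 2/(1-\beta)\rceil$ |

For our main result, let $m=(x,y,z)$ be the first three coordinates of $\theta$, and take
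$$\ell(X;\xi)=\mathcal L_p(m)+\sigma(m)\langle\theta,\xi\rangle,\qquad \sigma=1+\tfrac12\tanh(28y),\qquad \xi\sim\mathcal N(0,I_p).$$
The *risk* is $(\mathcal L_p-\min\mathcal L_p)/(\max\mathcal L_p-\min\mathcal L_p)$, with extrema over the unit ball.

**Theorem 1 (Separation).** *Fix $\kappa\in(0,\frac12)$ and $\Lambda\ge0$. There are $c>0$, intervals $I_\alpha,I_\Gamma\subset[\frac12,2]$ of positive length, and smooth functions $\mathcal L_p$ with the following properties. On the unit ball, $\mathcal L_p$ has oscillation at least $1$, and each of its derivatives is bounded uniformly in $p$. For large $p$ and every $\theta_0$ with $|m_0|\le p^{-1/4}$:*

1. *If $\alpha\in I_\alpha$ and $p\gamma_0\in I_\Gamma$, then with probability at least $1-e^{-p^c}$, SGD with WD has risk at most $\kappa$ for all $p^{1+\kappa}\le t\le e^{p^c}$.*
2. *For every rule with gain $\Lambda$ and memory $w\le p^{1-\kappa}$, with probability at least $1-e^{-p^c}$, the risk is at least $1-\kappa$ for all $t\le e^{p^c}$.*
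3. *The method in part 1 is itself a rule, with memory $288p$ and gain bounded by an absolute constant.*

A uniformly random $\theta_0$ satisfies the hypothesis except with probability $e^{-\Omega(\sqrt p)}$.

The theorem rests on a criterion for a wider class of models. Fix $k$. Let $m$ and $\zeta$ be the first $k$ coordinates of $\theta$ and of $\xi\sim\mathcal N(0,I_p)$, and let $u=\langle\theta,\xi\rangle$. Suppose that $\ell=\psi(m,u,\zeta)$, where $\psi$ is a polynomial in $(u,\zeta)$ with coefficients smooth in $m$. Define
$$\mathcal L(m)=\mathbb E\ell,\qquad b(m)=-(I-mm^T)\nabla\mathcal L,\qquad S(m)=\mathbb E\psi_u^2,\qquad v(m)=\tfrac12S(m)m.$$
In time $t/p$, the pair $(m,\Gamma)$ with $\Gamma=p\gamma$ follows
$$\dot m=\Gamma b-\Gamma^2v,\qquad \dot\Gamma=\Gamma(\alpha-\Gamma^2S).\tag{4}$$

For fixed $\alpha>0$, an *equilibrium* is a rest point $(m_*,\Gamma_*)$ with $0<|m_*|<1$ and $\Gamma_*>0$. Let $\mathcal J$ be the Jacobian of (4) there. Let $J$ be its upper left $k\times k$ block, which is the Jacobian with the learning rate frozen. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

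**Theorem 2 (Which equilibria can be held).**

1. *If $\mathcal J$ is Hurwitz, there is a neighborhood $\mathcal U$ of the equilibrium with the following property. For every $\rho>0$ there are $C,c>0$ such that, for large $p$, SGD with WD started in $\mathcal U$ is within $\rho$ of the equilibrium for all $Cp\le t\le e^{p^c}$, with probability at least $1-e^{-p^c}$. If $J$ is Hurwitz, the same holds for the constant schedule $\gamma_t=\Gamma_*/p$.*

2. *Suppose that $\operatorname{tr}J>0$ and that one of the following holds.*

   *(A) $\psi=\mathcal L(m)+\sigma(m)u$ with $\frac12\le\sigma\le\frac32$ and $\langle m_*,\nabla\sigma(m_*)\rangle=0$. The rule has gain $\Lambda$ and memory $w\le p^{1-\kappa}$. Let $\bar\gamma_t$ be the value of $h_t$ when all its arguments equal $\sigma(m_*)\sqrt p$.*

   *(B) $k=1$, and $\gamma_t=\bar\gamma_t\in(0,p^{-2/3}]$ is a schedule.*

   *Then there are $\rho,C,c>0$, independent of the rule, such that the following holds for large $p$, any $\theta_0$, and $\log p\le n\le p^c$. With probability at least $1-e^{-n}$, whenever $s<t\le e^n$ and $m_s,\dots,m_t$ all lie in $W=\{|m-m_*|<\rho\}$,*
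$$\sum_{j=s}^{t-1}\tau_j\le Cn,\qquad \tau_j:=\bar\gamma_j+p\bar\gamma_j^2.\tag{5}$$

So when part 2 applies, a rule can remain near the equilibrium for long only by nearly stopping. The two parts apply simultaneously to a standard model.

**Corollary 3 (One neuron).** *Let $\ell=\frac12(\phi(\langle\theta,\xi\rangle)-\phi(\langle e_1,\xi\rangle))^2$ with $\phi(u)=u^3-3u$, and fix $\alpha\in(0,0.07]$. There is an equilibrium with $m_*\in[\frac34,1)$ and $\mathcal J$ Hurwitz, so SGD with WD holds it for $e^{p^c}$ steps. Under any schedule with $p\gamma_t\in[\Gamma_*/2,2\Gamma_*]$, the overlap $m_t$ leaves a fixed neighborhood of $m_*$ within $Cp\log p$ steps, with probability at least $1-p^{-2}$ for large $p$.*

In particular, replaying the effective learning rates of an independent run at this equilibrium does not reproduce that run.

**Scope.** The loss in Theorem 1 is designed for the purpose, and $c$ is not optimized. Corollary 3 concerns imitation of WD and does not say that WD reaches a lower loss there. Our lower bounds do not cover momentum, coordinatewise preconditioning, or rules that read the current loss or weights.

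## A RELATED WORK

**The Weight Norm as a Step Size.** Van Laarhoven (2017) and Hoffer et al. (2018) attribute the effect of WD under normalization to the effective learning rate. Li & Arora (2020) trade WD for an exponentially growing learning rate. Their equivalence leaves the norm free, so it is consistent with Theorem 1. Li et al. (2020) and Wan et al. (2021) establish equilibrium when gradient norms are steady, and Anonymous (n.d.) bounds the NRQ risk in terms of the angular update. Kodryan et al. (2022) train on the sphere at a fixed effective learning rate. Kosson et al. (2024), Wen et al. (2026) and Hägele et al. (2026) fix the norm and control the rotation directly.

The works closest to ours treat the norm as feedback. Lyu et al. (2022) observe that it acts like the accumulator of RMSprop. Lobacheva et al. (2021) find that periodic destabilization disappears when the norm is frozen. We know of no earlier lower bound that separates a free norm from all schedules.

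**Feedback and High-Dimensional SGD.** Limits such as (4) go back to Saad & Solla (1995); Ben Arous et al. (2022) give a general theory. Known benefits of adaptive step sizes include freedom from tuning (Arora et al., 2019), speedups over constant steps (Zhang et al., 2020), and exponential gains over untuned schedules (Yang et al., 2023). Our competitors are tuned, and include normalized and clipped SGD.

The idea that volume expansion obstructs stabilization comes from control theory. It underlies the trace criterion of Meerkov (1980) and the data-rate theorem of Nair & Evans (2004). Here we apply it to SGD with unbounded step sizes and fading memory.

## B PRELIMINARIES

We first reduce (1) to $k$ coordinates, and then transfer Lyapunov inequalities for (4) to the discrete iteration.

### B.1 From the sphere to finitely many coordinates

Let $e_0$ be a unit vector orthogonal to $e_1,\dots,e_k$ such that $\theta=\sum_im_ie_i+\sqrt{1-|m|^2}\,e_0$. Put $\omega=(\zeta,\langle\xi,e_0\rangle)$ and $\chi=\|\xi\|^2-|\omega|^2$. Given the past, these are independent, with laws $\mathcal N(0,I_{k+1})$ and $\chi^2_{p-k-1}$.

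The first $k$ coordinates of $g$ form the vector $G=\psi_u(\zeta-um)+(I-mm^T)\nabla_m\psi$. Hence
$$m_{t+1}=\frac{m_t-\gamma_tG_t}{N_t},\qquad \|g\|^2=\psi_u^2\chi+q,\qquad \mathbb EG=-b,\tag{6}$$
where $q$ is the squared norm of the projection of $g$ on $\operatorname{span}(e_0,\dots,e_k)$. Each of $G,q,\psi_u$ is a polynomial in $\omega$. Its coefficients are bounded for $|m|\le1$ and smooth for $|m|<1$. We work with (6), driven by i.i.d. pairs $(\omega_t,\chi_t)$.

**Conventions.** Fix $\log p\le n\le p^c$ and the horizon $T=e^n$. The letters $C,c'$ denote positive constants that may change from line to line. The letter $B$ denotes any bound of the form $Cn^C$. We take $c$ so small that all of the finitely many such bounds are at most $p^{\kappa/100}$ for large $p$, with $\kappa=\frac14$ if none is specified. "With high probability" means with probability at least $1-Ce^{-2n}$. Extra randomness in a rule is removed by conditioning on it.

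**Truncation.** We condition each noise pair on $|\omega|^2\le Cn$ and $|\chi-p|\le C\sqrt{np}$. This event fails with probability at most $e^{-4n}$. The conditioning changes the law of the first $T$ steps by at most $e^{-3n}$ in total variation, and each moment of $\omega$ by $O(p^{-2})$. The variables remain independent, and $\chi$ has a unimodal density bounded by $C/\sqrt p$. From now on the noise is truncated, so $|G|,q,|\psi_u|\le B$.

In case (A) we have $\|g\|=\sigma(m)\sqrt p\,(1+O(B/\sqrt p))$. Thus (3) applies and gives $\gamma_t\asymp\bar\gamma_t$. Also, for a step of any size,
$$|m_{t+1}-m_t/N_t|\le|G_t|/\|g_t\|\le B/\sqrt p.\tag{7}$$

### B.2 Martingale bounds provide barriers

**Lemma B.2.1 (Azuma–Hoeffding).** *If martingale differences have absolute values at most deterministic numbers $d_j$, their sum has absolute value at most $(8n\sum d_j^2)^{1/2}$, except with probability $2e^{-4n}$.*

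With high probability, this bound holds simultaneously for any $O(T^2)$ such sums. We use it for all time intervals at once.

**Lemma B.2.2.** *Let $\mathcal K\subset\{|m|\le1\}\times(0,\infty)$ be compact, let $V$ be smooth near $\mathcal K$, and let $\dot V$ be its derivative along (4). For SGD with WD, with high probability,*
$$V_t-V_s=\frac1p\sum_{j=s}^{t-1}\dot V_j+O(p^{-1/4})\Big(1+\frac{t-s}p\Big)\tag{8}$$
*whenever $t\le T$ and the states at times $s,\dots,t-1$ lie in $\mathcal K$. Consequently, while the iteration is in $\mathcal K$:*

*(a) If $l<l'$ and $\dot V\le-c'$ on $\mathcal K\cap\{l\le V\le l'\}$, it does not pass from $\{V\le l\}$ to $\{V\ge l'\}$. It spends at most $Cp$ consecutive steps between these levels.*

*(b) If the field (4) is Lipschitz near $\mathcal K$, it follows the solution of (4) within $O(p^{-1/4})$ for $O(p)$ steps.*

*The same holds for a constant schedule, with $\dot\Gamma=0$.*

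*Proof.* By (2) and (6), the increment of $(m,\Gamma)$ is
$$\frac1p\Big(-\Gamma G-\tfrac12\Gamma^2\psi_u^2m,\ \ \Gamma(\alpha-\Gamma^2\psi_u^2)\Big)+O(Bp^{-3/2}).$$
So the increment of $V$ is $O(B/p)$ and has conditional mean $\dot V/p+O(Bp^{-3/2})$. Lemma B.2.1 gives (8).

Between the two levels, (8) gives $V_t-V_s\le o(1)-c'(t-s)/(2p)$, which proves (a). For (b), apply (8) to the coordinates and use Gronwall's inequality. ∎

## C PROOF OF THE RESULTS ON EQUILIBRIUM STATES

### C.1 Stable equilibria

*Proof of Theorem 2, part 1.* A Hurwitz equilibrium has a positive definite quadratic Lyapunov function $V$, with $\dot V\le-c'V$ on some set $\{V\le2l\}$. Take $\mathcal U=\{V<l\}$, and let $0<l_1<l$.

By Lemma B.2.2(a), the iteration does not reach level $2l$, and it reaches $\{V\le l_1\}$ within $Cp$ steps. It then stays below $2l_1$ until time $T$. Choose $l_1$ small and $n=p^c$. The constant schedule is treated in the same way. ∎

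### C.2 Volume expansion

We now prove part 2. In Lemmas C.2.1–C.2.4, constants do not depend on the small radius $\rho$, and $p$ is large given $\rho$. A *stay* is an interval $[s,t]\subset[0,T]$ with $m_s,\dots,m_t\in W$. Its steps are $s,\dots,t-1$. For a set of steps, write
$$\Sigma_1=\sum\bar\gamma_j,\qquad \Sigma_2=\sum p\bar\gamma_j^2.$$
We call $\Sigma=\Sigma_1+\Sigma_2=\sum\tau_j$ its *length*.

**Lemma C.2.1.** *In case (A), any block of at most $w$ consecutive steps of a stay has $\Sigma_2\le C\rho$ and $\Sigma_1\le p^{-\kappa/2}$.*

*Proof.* By (7), each step of a stay has $N_j\le2$. Hence $\log N_j\ge c'p\bar\gamma_j^2$. By (6),
$$\log|m_{j+1}|-\log|m_j|\le B\bar\gamma_j-\log N_j.$$
Summing gives $\Sigma_2\le C\rho+B\Sigma_1$. Cauchy–Schwarz gives $\Sigma_1\le(w\Sigma_2/p)^{1/2}\le p^{-\kappa/2}\Sigma_2^{1/2}$. Both claims follow. ∎

Call an interval *admissible* if all its blocks satisfy these two bounds. This is a deterministic property of the rule. In case (B), every interval is called admissible. Put $\mu_j=Cp\bar\gamma_j^2+B\bar\gamma_j$ in case (A), and $\mu_j=B\tau_j$ in case (B). On admissible intervals, $\mu_j\le C\rho$ and $\mu_j^2\le C\rho\tau_j$.

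**Lemma C.2.2.** *Fix an admissible $[s,t]$, the gradient norms before step $s$, and the noise from step $s$ on. The map $\Psi:m_s\mapsto m_t$ is injective and Lipschitz on the open set of points whose orbit remains in $W$. Where the derivatives $D_j=\partial m_j/\partial m_s$ exist, they are invertible. In case (A),*
$$\|D_iD_j^{-1}-I\|\le C\rho\,e^{(j-i)/w}\qquad(s\le i\le j\le t).\tag{9}$$

*Proof.* Let $d_j$ be the difference of two such orbits. We claim that
$$|d_{j+1}-d_j|\le2\mu_j|d_j|.\tag{10}$$
In case (B), this follows by differentiating (6) on the convex set $W$.

In case (A), $\nabla_m\log\|g\|=\nabla\log\sigma+O(B/p)$ is bounded. So (3) and (6) give
$$|d_{j+1}-d_j|\le\mu_j\max_{s\le i\le j}e^{-(j-i)/w}|d_i|.$$
Suppose that (10) holds before step $j$. Then admissibility gives
$$|d_i|\le|d_j|\exp\Big(4\sum_{l=i}^{j-1}\mu_l\Big)\le|d_j|\,e^{C\rho(1+(j-i)/w)}\le2e^{(j-i)/w}|d_j|.$$
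This proves (10) at step $j$, and the claim follows by induction.

Inequality (10) shows that $\Psi$ is injective and Lipschitz, and that $\|D_{j+1}D_j^{-1}-I\|\le2\mu_j$. Hence the left side of (9) is at most $e^{C\rho(1+(j-i)/w)}-1$, which implies (9). ∎

Let $w'=\lceil w\log(1/\rho)\rceil$ in case (A), and $w'=0$ in case (B).

**Lemma C.2.3.** *There is $c_0>0$ such that the following holds for small $\rho$. With high probability, whenever $[s-w',t]$ is a stay, $\Psi$ is differentiable at the actual point $m_s$, and*
$$\log\det D\Psi(m_s)\ge c_0\Sigma-1,$$
*where $\Sigma$ is the length of $[s,t]$.*

*Proof.* Fix an admissible $[s,t]$, and consider a step $j\ge s$ with $m_{s-w'},\dots,m_j\in W$.

In case (A), the gradient norms have a joint density. By Rademacher's theorem, each $h_j$ is almost surely differentiable at the realized norms. So the $D_j$ exist almost surely. In case (B) they always exist.

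Use $D_j^{-1}$ to express all derivatives with respect to $m_j$. Differentiating (6) gives
$$\log\det(D_{j+1}D_j^{-1})=Y_j-k\log N_j-\langle m_j,\nabla\log N_j\rangle+O(\mu_j^2),\tag{11}$$
where $Y_j=-\gamma_j\operatorname{div}G_j-\langle\nabla\gamma_j,G_j\rangle$.

Let stars denote values at $m_*$. We will show that
$$\log\det(D_{j+1}D_j^{-1})=\bar\gamma_j(\operatorname{div}b)_*-p\bar\gamma_j^2(\operatorname{div}v)_*+O(\rho\tau_j)+M_j,\tag{12}$$
$$m_{j+1}-m_j=\bar\gamma_jb_*-p\bar\gamma_j^2v_*+O(\rho\tau_j)+M_j',\tag{13}$$
where $M_j,M_j'$ are martingale differences whose squares are at most $Bp^{-1/3}\tau_j$. We set them to zero at steps where the condition on $m_{s-w'},\dots,m_j$ fails.

*Case (B).* Here $\nabla\gamma_j=0$. Also $\log N_j=\frac12p\gamma_j^2\psi_u^2+o(\tau_j)$, and the same holds for the $m$-derivative. The law of $\omega$ does not depend on $m$, so differentiation commutes with expectation. Taking conditional means in (11) and (6) gives (12) and (13). The fluctuations are at most $B\tau_j$, and $\tau_j\le2p^{-1/3}$.

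*Case (A).* The last $w'$ norms equal $\sigma_*\sqrt p\,(1+O(\rho))$, and older norms have weight at most $\rho$ in (3). Therefore
$$\gamma_j=\bar\gamma_j(1+O(\rho)),\qquad \log N_j=\tfrac12S_*p\bar\gamma_j^2(1+O(\rho)).$$
Together with (6), this gives (13) with $|M_j'|\le B\bar\gamma_j$.

Put $a_{ji}=\partial\log h_j/\partial\log r_i$. Condition (3) gives $\sum_ie^{(j-i)/w}|a_{ji}|\le\Lambda$. By (9),
$$\nabla\log\gamma_j=\sum_{i=s}^ja_{ji}(D_iD_j^{-1})^T\nabla_{m_i}\log\|g_i\|=a_j(\nabla\log\sigma)_*+O(\rho),$$
where $a_j=\sum_{i=s}^ja_{ji}$ and $|a_j|\le\Lambda$. Since $(\nabla\sigma)_*\perp m_*$, it follows that
$$\langle m_j,\nabla\log N_j\rangle=O(\rho\tau_j),\qquad (\operatorname{div}v)_*=kS_*/2.$$

It remains to average $Y_j$. Given the past, $a_j$ is a bounded function of $\sigma^2\chi_j+q(\omega_j)$. Shifting $\chi_j$ by at most $B$ changes its law by at most $B/\sqrt p$ in total variation. So the conditional mean of $a_j$ given $\omega_j$ is constant up to $O(B/\sqrt p)$.

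Moreover, $b_*=\Gamma_*v_*$ is parallel to $m_*$, so $\langle(\nabla\log\sigma)_*,G_j\rangle$ has conditional mean $O(\rho)$. Hence $Y_j$ has conditional mean $\bar\gamma_j((\operatorname{div}b)_*+O(\rho))$. Since $|Y_j|\le B\bar\gamma_j$ and $\bar\gamma_j^2\le\tau_j/p$, we obtain (12).

*Summation.* By Lemma B.2.1, the martingale sums are at most $Bp^{-1/6}\sqrt\Sigma\le\rho(1+\Sigma)$, simultaneously for all admissible $[s,t]$. On a stay, the left sides of (13) sum to $O(\rho)$. Since $b_*=\Gamma_*v_*\ne0$,
$$\Sigma_2=\Gamma_*\Sigma_1+O(\rho)(1+\Sigma).$$
We also have $\operatorname{tr}J=\Gamma_*(\operatorname{div}b)_*-\Gamma_*^2(\operatorname{div}v)_*$. Summing (12) therefore gives
$$\log\det D\Psi=\frac{\operatorname{tr}J}{\Gamma_*(1+\Gamma_*)}\,\Sigma+O(\rho)(1+\Sigma).$$
Take $\rho$ small. ∎

**Lemma C.2.4.** *Suppose that $m_i\in W$ and $e^{-n}/2\le\bar\gamma_i\le p^{-1/2}$. Let $E\subset W$ have volume at most $e^{-\nu}$. In case (A), $E$ may depend on $\|g_i\|$. Then, given the past,*
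$$\mathbb P(m_{i+1}\in E)\le e^{Cn-c'\nu}.$$

*Proof.* *Case (A).* At the cost of a factor $2$, use untruncated noise and restrict to the event that $u^2\le Cn$ and $\|g\|\in[\sqrt p/3,2\sqrt p]$. Given $u$, the vector $g$ is Gaussian on $\theta^\perp$, with covariance $\sigma^2I$ and a mean of norm at most $C(1+|u|)$. Its density relative to the centered Gaussian has $L^2$ norm at most $e^{Cn}$.

Under the centered Gaussian, $g/\|g\|$ is uniform and independent of $\|g\|$. Its first $k$ coordinates have density at most $Cp^{k/2}$. They enter $m_{i+1}$ with the factor $\gamma_i\|g\|/N_i\ge c'\sqrt p\,\bar\gamma_i$. So the centered probability is at most $C\bar\gamma_i^{-k}e^{-\nu}$. Now apply Cauchy–Schwarz.

*Case (B).* Given $\omega$, the point $m_{i+1}$ is monotone in $\chi$, with derivative at least $c'\gamma_i^2\psi_u^2$ in absolute value. A polynomial $f$ of degree at most $d\ge1$ in Gaussian variables satisfies $\mathbb P(|f|\le a\|f\|_2)\le C_da^{1/d}$ if $f\neq0$ (Carbery & Wright, 2001). We apply this to $\psi_u$, for which $\|\psi_u\|_2^2=S\ge c'$ on $W$. The probability is then at most
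$$Ca^{1/d}+Ce^{-\nu}/(\gamma_i^2a^2).$$
Take $a=e^{-\nu/4}$. ∎

*Proof of Theorem 2, part 2.* Consider a stay of length greater than $C_1n+4$. By Lemma C.2.1, it is admissible, and for small $\rho$ its first $w'$ steps have length at most $1$.

Take the next steps until their length lies in $[1,2]$. There are at most $e^n$ of them, so one of them, say $s-1$, has $\tau_{s-1}\ge e^{-n}$. Since $p\le e^n$, this gives $\bar\gamma_{s-1}\ge e^{-n}/2$. The remaining interval $[s,t]$ has length at least $C_1n$.

By Lemma C.2.3, $m_s$ lies in the set $E$ of points where $\Psi$ is defined and differentiable with determinant at least $e^{c_0C_1n-1}$. The map $\Psi$ is injective and Lipschitz with values in $W$. The area formula gives
$$\operatorname{vol}(E)\le Ce^{-c_0C_1n}.$$

For fixed $(s,t)$, the set $E$ depends only on the gradient norms before step $s$ and on the noise from step $s$ on. Condition on that noise and on everything before step $s-1$. For large $C_1$, Lemma C.2.4 bounds the probability that $m_{s-1}\in W$ and $m_s\in E$ by $e^{-4n}$. A union bound over $(s,t)$ proves (5). ∎

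**Remark 1.** The constants depend on the model only through $k$, $m_*$, $\Gamma_*$, $\alpha$, the degree of $\psi$, bounds on its coefficients and their derivatives, and a lower bound on $\operatorname{tr}J$.

### C.3 A single neuron

For $k=1$, the equilibria are parametrized by $m$ through $\Gamma(m)=2b/(mS)$ and $\alpha(m)=\Gamma^2S$. Differentiating (4) gives
$$J=\frac{\alpha}{2}\,\frac{m\Gamma'}{\Gamma},\qquad \operatorname{tr}\mathcal J=J-2\alpha,\qquad \det\mathcal J=-\tfrac12\alpha m\alpha'.$$
Thus both parts of Theorem 2 apply when
$$0<m\Gamma'/\Gamma<4\qquad\text{and}\qquad m\alpha'<0.\tag{14}$$

*Proof of Corollary 3.* In terms of Hermite polynomials, $\phi=H_3$ and
$$\phi'^2=9(H_4+4H_2+2),\qquad \phi^2=H_6+9H_4+18H_2+6.$$
Use $\mathbb E[H_j(\zeta)\mid u]=m^jH_j(u)$ and $\mathbb EH_iH_j=j!\,\delta_{ij}$. This gives
$$b=18m^2(1-m^2),\qquad S=216(1-m)P,\qquad P=16+16m+22m^2-9m^3.$$
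Hence
$$\Gamma=\frac{m(1+m)}{6P},\qquad \alpha=\frac{6m^2(1+m)^2(1-m)}{P}.$$

On $(0,1)$ we have $P'>0$ and $P-mP'=16-22m^2+18m^3>0$. Therefore
$$0<\frac{m\Gamma'}{\Gamma}<\frac32,\qquad \frac{m\alpha'}{\alpha}<3-\frac m{1-m}.$$
So (14) holds on $[\frac34,1)$. Since $\alpha(\frac34)>0.07$ and $\alpha(1)=0$, every stated value of $\alpha$ occurs there. Apply Theorem 2, using case (B) with $n=2\log p$ for the schedule. ∎

**Remark 2.** If $S$ is constant, as in the NRQ with isotropic noise, then $\mathcal J$ is block triangular with diagonal blocks $J$ and $-2\alpha$. It is Hurwitz exactly when $J$ is, so that model has no equilibrium of the kind found here.

## D PROOF OF THEOREM 1

We build an equilibrium to which both parts of Theorem 2 apply. We then add a coordinate $z$ that grows slowly near this equilibrium and decays away from it. Low loss will require $|z|$ to become large. Throughout,
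$$n=p^c,\qquad \varepsilon=p^{-\kappa/10},\qquad \bar m=(x,y).$$

### D.1 Weight decay as a rule with long memory

**Lemma D.1.1.** *Let $\alpha,\Gamma_0\in[\frac12,2]$, and let all gradient norms lie in $[\sqrt p/3,2\sqrt p]$. For large $p$, (2) keeps $\Gamma_t\in[\frac14,5]$. It satisfies (3) with $w=288p$ and an absolute gain.*

*Proof.* Each step changes $\Gamma$ by $O(1/p)$. It increases $\Gamma$ when $\Gamma\le0.3$, and decreases it when $\Gamma\ge4.5$. This proves the first claim.

It follows that $\beta_t:=2(1-N_t^{-2})$ lies in $[1/(144p),200/p]$. The partial derivatives of $\log\gamma_{t+1}$ with respect to $\log\gamma_t$ and $\log\|g_t\|$ are $1-\beta_t$ and $-\beta_t$. Thus, for $i<t$,
$$\Big|\frac{\partial\log\gamma_t}{\partial\log\|g_i\|}\Big|\le\frac{200}p\,e^{-(t-1-i)/(144p)}.$$
After multiplication by $e^{(t-i)/(288p)}$, these bounds sum to at most an absolute constant. ∎

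This proves part 3.

### D.2 Construction of the loss

**Lemma D.2.1.** *Let $k=2$, $\alpha=1$ and $\sigma=1+\frac12\tanh(28y)$. There is a smooth $\mathcal L_0(\bar m)$ for which $\bar m_*=(\frac12,0)$, $\Gamma_*=1$ is an equilibrium with $\mathcal J$ Hurwitz and $\operatorname{tr}J=1$. For some $\Gamma^\circ\in(\frac12,2)$, the solution of (4) from $(0,\Gamma^\circ)$ converges to it.*

*Proof.* Start with the loss
$$-\tfrac13(x-\tfrac12)-\tfrac59(x-\tfrac12)^2-4(x-\tfrac12)y-\tfrac56y^2.$$
At $\bar m_*$ we have $b=v=(\frac14,0)$ and $S=1$. Differentiation gives
$$Db=\begin{pmatrix}\frac12&3\\4&\frac32\end{pmatrix},\qquad Dv=\begin{pmatrix}\frac12&7\\0&\frac12\end{pmatrix},\qquad \mathcal J=\begin{pmatrix}0&-4&-\frac14\\4&1&0\\0&-28&-2\end{pmatrix}.$$
So $\operatorname{tr}J=1$. The characteristic polynomial of $\mathcal J$ is $s^3+s^2+14s+4$. Its coefficients are positive and $1\cdot14>4$, so $\mathcal J$ is Hurwitz.

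Next we connect the origin to the equilibrium. Let $V$ be a quadratic Lyapunov function, and let $l>0$ be small. Let $(m^\circ,\Gamma^\circ)$ minimize $|\bar m|$ on the ellipsoid $\{V\le l\}$, and put $e=m^\circ/|m^\circ|$. At this point, $\nabla V$ is a negative multiple of $(e,0)$. So it is also the unique minimizer of $\langle e,\bar m\rangle$ on the ellipsoid.

Add $R_0f_0(|m^\circ|-\langle e,\bar m\rangle)$ to the loss, where $f_0$ is smooth, vanishes on $(-\infty,0]$, and has positive derivative on $(0,\infty)$. This changes nothing near $\bar m_*$. It adds to $\dot{\bar m}$ a nonnegative multiple of $(I-\bar m\bar m^T)e$, and this direction decreases $V$ near $(m^\circ,\Gamma^\circ)$.

For $l'$ slightly above $l$, the added term acts within $\{V\le l'\}$ only near that point. Thus $\dot V\le-c'V$ on $\{V\le l'\}$ for every $R_0\ge0$.

As $R_0\to\infty$, the solution from $(0,\Gamma^\circ)$, in time rescaled by $R_0$, converges to a motion along the segment toward $m^\circ$ with $\Gamma$ fixed. For large $R_0$ it therefore enters $\{V<l'\}$, and then converges to the equilibrium. ∎

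Keep this $V$, and let $b_0$ be the drift of $\mathcal L_0$. Fix a smooth nondecreasing $f_1$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[\frac18,\infty)$. For $0<\rho_0\le\frac18$, define
$$Q(\bar m)=f_1(|\bar m-\bar m_*|^2-\rho_0^2),\qquad \Phi(\bar m)=\int_0^\infty\big(1-Q(e^{-s}\bar m)\big)\,ds.$$
Since $Q=1$ near the origin, $\Phi$ is smooth, and $\langle\bar m,\nabla\Phi\rangle=1-Q$. Set
$$H=\varepsilon-Q-\langle\bar m,\nabla\mathcal L_0\rangle+\langle\nabla\Phi,b_0\rangle,$$
$$\mathcal L_p=\mathcal L_0(\bar m)-\tfrac12H(\bar m)z^2-\tfrac14Kz^4-R\,U(z).\tag{15}$$
Here $U$ is smooth and even, vanishes on $[0,z_0/2]$, has $U'>0$ on $(z_0/2,1]$, and has $U(1)=1$.

Write the drift of (15) as $b=(\bar b,b_z)$. Substituting in $b=-\nabla\mathcal L_p+m\langle m,\nabla\mathcal L_p\rangle$ gives
$$\Xi:=\frac{b_z}z-\langle\nabla\Phi,\bar b\rangle=\varepsilon-Q+\Big(Kz^2+\frac{RU'(z)}z\Big)(1-z^2Q)+O(z^2).\tag{16}$$
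At $z=0$ this is read by continuity. The last term comes only from $Hz^2/2$, and its constant is independent of $K,R,\rho_0,p$.

We choose the constants in the following order.

1. Take $K$ larger than the constant in $O(z^2)$. Then $\Xi\ge\varepsilon$ wherever $Q=0$.

2. For $R=0$, the point $m_*=(\bar m_*,0)$, $\Gamma_*=1$ is an equilibrium. By (16), the new diagonal entry of $J$ is $\varepsilon$, so $\operatorname{tr}J=1+\varepsilon$. Case (A) applies, since $\sigma$ depends only on $y$. By Remark 1, its radius $\rho\le\frac14$ can be chosen independently of $\rho_0$ and $p$. Put $\rho_0=\rho/8$.

3. Put $\tilde V=V(\bar m/\sqrt{1-z^2},\Gamma)$. The drift $RU'(z)(e_3-zm)$ preserves $\bar m/\sqrt{1-z^2}$. So the derivative of $\tilde V$ along (4) does not depend on $R$ or $U$, and it differs from that in Lemma D.2.1 by $O(z^2+|\alpha-1|)$. Choose $l_1$, then $z_0$ and an interval $I_\alpha$ around $1$, so small that two things hold on
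$$\mathcal R=\{\tilde V\le2l_1,\ |z|\le z_0\}.$$
First, $|\bar m-\bar m_*|\le\rho_0/2$ and $|m|\le\frac34$. Second, $\dot{\tilde V}\le-c'$ wherever $\tilde V\ge l_1$.

4. Shrink $I_\alpha$ and choose $I_\Gamma$ around $\Gamma^\circ$. We require that the solutions of (4) from $m=0$, $\Gamma\in I_\Gamma$ lie in $\{\tilde V<l_1/2\}$ at a common finite time. These solutions have $z\equiv0$, so Lemma D.2.1 and continuity allow this.

5. Fix $U$, and fix $z_0<z_1<z_2<1$ with $U(z_1)\ge1-\kappa/2$. Take $R$ so large that $\frac d{dt}z^2\ge1$ along (4) whenever $\frac34z_0\le|z|\le z_2$ and $\Gamma\in[\frac14,5]$. All other terms of (15) are bounded. After enlarging $R$, the oscillation is at least $1$, and
$$\text{risk}\le\kappa\ \text{ if }|z|\ge z_1,\qquad \text{risk}\ge1-\kappa\ \text{ if }|z|\le z_0/2.\tag{17}$$

The loss depends on $p$ only through $\varepsilon$, so its derivatives are bounded uniformly.

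### D.3 Escape under weight decay

*Proof of Theorem 1, part 1.* By Lemmas D.1.1 and B.2.2(b), after $O(p)$ steps we have $\tilde V\le l_1$ and $z=o(1)$. By Lemma B.2.2(a), the iteration can then leave $\mathcal R$ before time $T$ only through $|z|>z_0$. We bound the time this takes.

Let $Z=ze^{-\Phi(\bar m)}$. Then $\langle m,\nabla Z\rangle=ZQ$ vanishes near $\mathcal R$, so division by $N$ in (6) does not change $Z$. Its increment from a state in $\mathcal R$ is therefore
$$Z'-Z=-\gamma\langle\nabla Z,G\rangle+O(B/p^2).$$
We have $\langle\nabla Z,b\rangle=\Xi Z$. Also $|\nabla Z|\asymp1$ and $\operatorname{Cov}(G)\succeq\sigma^2(I-mm^T)-O(p^{-2})$. Hence
$$\mathbb E(Z'-Z)=\gamma\Xi Z+O(B/p^2),\qquad \varsigma:=\mathbb E(Z'-Z)^2\asymp p^{-2}.$$

Let $a^2=A/(\varepsilon p)$, with the constant $A$ so large that $\varsigma/a^2\le\gamma\varepsilon$ on $\mathcal R$. Put $f(Z)=\log(Z^2+a^2)$ and $s=Z^2/(Z^2+a^2)$. We use $\Xi\ge\varepsilon$, $|f'|\le1/a$ and $|f'''|\le C/a^3$ in Taylor's formula:
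$$\begin{aligned}\mathbb Ef(Z')-f(Z)&\ge2\gamma\varepsilon s+\frac\varsigma{a^2}\big((1-s)^2-s(1-s)\big)-Bp^{-3/2}\\&\ge\gamma\varepsilon s+\frac\varsigma{a^2}(1-s)^2-Bp^{-3/2}\ \ge\ \frac{c'\varepsilon}p.\end{aligned}$$

The range of $f$ has length $O(\log p)$. By optional stopping, the expected exit time from any state of $\mathcal R$ is $O(p\varepsilon^{-1}\log p)$. Apply Markov's inequality on $\lceil3n\rceil$ successive blocks of twice this duration. With high probability, the exit occurs within $O(np\varepsilon^{-1}\log p)$ steps.

Now apply Lemma B.2.2(a) to $-z^2$, using choice 5. After the exit, $|z|$ does not fall to $\frac34z_0$, and it reaches $z_2$ within $O(p)$ steps. It then remains above $z_1$ until time $T$. The total waiting time is less than $p^{1+\kappa}$, and (17) completes the proof. ∎

### D.4 No escape under short memory

*Proof of Theorem 1, part 2.* Put $\delta=p^{-1/8}$. We show that for the model with $R=0$, with high probability, $|z_t|\le n\delta$ for all $t\le T$. Since $n\delta<z_0/2$, the term $RU$ then never acts. The same trajectory solves the full model, and (17) gives the claim.

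Suppose instead that $t\le T$ is the first time with $|z_t|>n\delta$. Let $s$ be minimal such that $|z_j|\ge\delta$ for all $j\in[s,t]$. Then $s\ge1$. By (7), $|z_s|\le2\delta$, and $N_j\le2n$ for $s\le j<t$. Thus $p\bar\gamma_j^2\le B$ on these steps. With $\hat\tau_j=\min(\tau_j,1)$, they satisfy
$$\tau_j\le B\hat\tau_j,\qquad |m_{j+1}-m_j|\le B\hat\tau_j.\tag{18}$$

*The increment of $\log|Z|$.* Let $\hat\gamma_j$ be the value of $h_j$ with its last argument replaced by $\sigma(m_j)\sqrt p$. It is determined by the past, and $\gamma_j=\hat\gamma_j(1+O(B/\sqrt p))$. Write $G_j=(\bar G_j,G_{j,z})$ and $\bar m_j^+=\bar m_j-\gamma_j\bar G_j$.

We expand the gradient step by Taylor's formula, and integrate $\langle\bar m,\nabla\Phi\rangle=1-Q$ exactly along the normalization. This gives
$$\log\frac{|Z_{j+1}|}{|Z_j|}=-\hat\gamma_j\Big(\frac{G_{j,z}}{z_j}-\langle\nabla\Phi,\bar G_j\rangle\Big)-\int_0^{\log N_j}Q(e^{-r}\bar m_j^+)\,dr+O(Bp^{-3/8}\hat\tau_j).$$

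By (16), the first term has conditional mean $\hat\gamma_j(\varepsilon-Q(\bar m_j)+O(Bp^{-1/4}))$. Its centered part, set to zero unless $\delta\le|z_j|\le n\delta$, is a martingale difference bounded by $B\bar\gamma_j/\delta$. Apply Lemma B.2.1 to all intervals. By (18), the sum of these differences over $[s,t)$ is at most $Bp^{-3/8}(1+\sum\hat\tau_j)$.

Call step $j$ *far* if $|\bar m_j-\bar m_*|\ge\rho/2$, and *near* otherwise. On a far step, $Q\ge c'$ at $\bar m_j$ and at $e^{-r}\bar m_j^+$ for $0\le r\le\rho/8$. The two terms containing $Q$ then contribute at most
$$-c'\big(\hat\gamma_j+\min(\log N_j,\rho/8)\big)\le-c'\hat\tau_j.$$
On a near step they are nonpositive.

Let $\Sigma_{\rm near}$ and $\Sigma_{\rm far}$ be the corresponding sums of $\hat\tau_j$ over $[s,t)$. Since $Bp^{-1/4}\le\varepsilon$,
$$\log\frac{|Z_t|}{|Z_s|}\le C\varepsilon(1+\Sigma_{\rm near}+\Sigma_{\rm far})-c'\Sigma_{\rm far}.\tag{19}$$

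*Comparison of near and far steps.* Every near step lies in a maximal run of indices of $[s,t)$ with $m_j\in W$. By Theorem 2, each run has $\sum\hat\tau_j\le Cn$.

Consider a run that contains a near step and does not begin at $s$. The index just before it has $m_j\notin W$. From that index until the first near index, all steps are far, and $m$ moves by at least $\rho/3$. By (18), these steps contribute at least $1/B$ to $\Sigma_{\rm far}$. Different runs give disjoint sets of such steps. Hence
$$\Sigma_{\rm near}\le Cn(1+B\Sigma_{\rm far}).$$

Since $\varepsilon nB\to0$, the right side of (19) is at most $o(1)$. The function $\Phi$ is bounded on the unit disc, so $|z_t|\le C|z_s|\le2C\delta$. For large $p$, this contradicts $|z_t|>n\delta$. ∎

## REFERENCES

Anonymous. Appendix to a manuscript on spherical motion dynamics in the noisy Rayleigh quotient. Under double-blind review, n.d.

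S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*, 2022.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

A. Hägele, A. Hernández-Cano, A. Kosson, and M. Jaggi. Improving neural network training by decoupling the magnitude and direction of weight vectors. arXiv:2606.25971, 2026.

E. Hoffer, R. Banner, I. Golan, and D. Soudry. Norm matters: Efficient and accurate normalization schemes in deep networks. *NeurIPS*, 2018.

M. Kodryan, E. Lobacheva, M. Nakhodnov, and D. Vetrov. Training scale-invariant neural networks on the sphere can happen in three regimes. *NeurIPS*, 2022.

A. Kosson, B. Messmer, and M. Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. *ICML*, 2024.

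Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.

Z. Li, K. Lyu, and S. Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *NeurIPS*, 2020.

E. Lobacheva, M. Kodryan, N. Chirkova, A. Malinin, and D. Vetrov. On the periodic behavior of neural network training with batch normalization and weight decay. *NeurIPS*, 2021.

K. Lyu, Z. Li, and S. Arora. Understanding the generalization benefit of normalization layers: Sharpness reduction. *NeurIPS*, 2022.

S. M. Meerkov. Principle of vibrational control: Theory and applications. *IEEE Transactions on Automatic Control*, 25, 1980.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43, 2004.

D. Saad and S. A. Solla. On-line learning in soft committee machines. *Physical Review E*, 52, 1995.

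T. Van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.

R. Wan, Z. Zhu, X. Zhang, and J. Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. *NeurIPS*, 2021.

K. Wen, X. Dang, K. Lyu, T. Ma, and P. Liang. Fantastic pretraining optimizers and where to find them II: Hyperball optimization. arXiv:2606.16899, 2026.

J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.

J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.
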